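# An algorithm for a maximum weighted common partial transversal with multiplicities, in expected time almost linear in the size of the incidence matrices

Claude

*Autonomous unpublished manuscript*

**Table of contents**

0. Abstract
1. Introduction
2. Description of the algorithm
3. The construction of a sparse network
4. Proof of correctness and efficiency
5. Networks with small integer costs
6. Computational aspects

References

## 0. Abstract

Two families, of $m$ and $n$ subsets of a set of $p$ weighted elements, are given. Each set and each element has a multiplicity, which bounds how much it may be used. For arbitrary real weights and nonnegative real multiplicities, a randomized algorithm finds a common partial transversal of maximum weight in an expected number of $((m+n)p)^{1+o(1)}$ arithmetic operations. This is almost linear in the size of the two incidence matrices, and independent of the numerical data. The answer is always exact, and it is integral if the multiplicities are. The same method solves the $r\times N$ transportation problem with real data in expected time $(rN)^{1+o(1)}$.

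## 1. Introduction

Let $E=\{e_1,\dots,e_p\}$ carry real weights $w_1,\dots,w_p$, and let $(A_1,\dots,A_m)$ and $(B_1,\dots,B_n)$ be families of subsets of $E$, of total size $I$. A subset of $E$ is a common partial transversal if its elements can be assigned to distinct sets $A_i$ containing them, and also to distinct sets $B_j$ containing them. Lageweg [13] proved that a heaviest one can be found in $O(m^2np(m+n+p))$ operations, whatever the weights. He sharpened this to $O(m(m+n+p)I)$.

We treat a wider problem, in which $A_i$, $B_j$ and $e_k$ may be used up to $\bar a_i$, $\bar b_j$ and $\bar e_k$ times. For example, $\bar e_k$ hours of work of type $k$ are on offer at a profit of $w_k$ per hour. Every hour needs a qualified crew and a suitable machine. Crew $i$ has $\bar a_i$ hours available and machine $j$ has $\bar b_j$. Multiplicities equal to one give the problem of [13].

Both problems are minimum cost flow problems. For integer data, such problems are solvable in almost linear time [2][4], and even in near-linear time [18], but these bounds grow with the number of digits of the data. The bounds that are independent of the data are much larger.

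- With unit multiplicities, shortest augmenting paths [7] take $\tilde O(\min(m,n)(I+m+n+p))$ operations. Here $\tilde O$ hides logarithmic factors.
- With general multiplicities, Orlin's algorithm [14] takes $\tilde O((m+n+p)(I+m+n+p))$.

For dense families both are cubic. Recent advances concern special cases, namely shortest paths with real costs [9] and maximum flows without costs [6].

Our algorithm takes expected time $((m+n)p)^{1+o(1)}$, which replaces cubic by almost quadratic. It also improves the best data-independent bounds known to us for three classical problems.

| Problem, with real data | Earlier bound | Expected time here |
|---|---|---|
| $r\times N$ transportation, $r\le N$ | $\tilde O(rN^2)$ [11], $\tilde O(r^2N)$ [17] | $(rN)^{1+o(1)}$ |
| Uncapacitated minimum cost flow, $v$ vertices, $a$ arcs | $\tilde O(va)$ [14] | $v^{2+o(1)}$ |
| Capacitated minimum cost flow | $\tilde O(a^2)$ [14] | $(va)^{1+o(1)}$ |

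Time means the number of arithmetic operations, comparisons and random draws. We claim no gain for very sparse families or networks.

Section 2 gives the network formulation. Section 3 describes the main device, which makes a network sparse by tying together the dual variables of a random set of vertices. Section 4 proves the time bound. Section 5 supplies a subroutine for small integer costs, built on two published data structures. Section 6 comments on the arithmetic.

Several ingredients are borrowed. Discarding arcs of large reduced cost is due to Tardos [16]. Lemma 3 is a relative of the sampling lemma of Karger, Klein and Tarjan [10], and is proved by backwards analysis [15]. Further credits are given in section 5.

## 2. Description of the algorithm

Take a variable $x_{ijk}\ge0$ for every triple with $e_k\in A_i\cap B_j$. The problem is

$$\text{maximize }\sum w_kx_{ijk}\quad\text{subject to}\quad \sum_{j,k}x_{ijk}\le\bar a_i,\quad \sum_{i,k}x_{ijk}\le\bar b_j,\quad \sum_{i,j}x_{ijk}\le\bar e_k. \tag{1}$$

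We may assume that each $e_k$ lies in some set $B_{j(k)}$.

**Networks.** A *network* is a directed graph on $\nu$ vertices, with arc costs $c$, no capacities, and demands $b$ of sum zero. For a vector $z$ on the arcs, $\partial z$ denotes inflow minus outflow. A *flow* is an $x\ge0$ with $\partial x=b$.

For a *potential* $y$ on the vertices put
$$c^y_{uv}=c_{uv}+y_u-y_v,\qquad \|y\|=\max y-\min y .$$
Then $c^y\cdot z=c\cdot z-y\cdot\partial z$. The dual of minimizing $c\cdot x$ is maximizing $b\cdot y$ subject to $c^y\ge0$. An arc with $c^y_e=0$ is *tight*. A network is *solvable* if it has a flow and no directed cycle of negative cost.

The demands are *generic* if no proper nonempty vertex set has total demand zero. Every flow then has connected, spanning support. By complementary slackness, a solvable network $H$ has a single optimal potential $y(H)$, up to an additive constant.

**Definition.** A solvable network with generic demands and no parallel arcs is *two-sided* if

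1. every vertex is a *source*, with outgoing arcs only, or a *sink*, with incoming arcs only;
2. the vertex set is split into nonempty sets $X$ and $Y$, and every arc has one end in each, apart from pairwise disjoint arcs inside $Y$, called *links*.

We write $r=\min(|X|,|Y|)$. There are at most $r\nu$ arcs.

**The network of problem (1).** Let $X=\{a_i\}\cup\{b_j\}$ and $Y=\{ea_k,eb_k:0\le k\le p\}$.

- The sources $a_i$ and $eb_k$ $(k\ge1)$ supply $\bar a_i$ and $\bar e_k$. The source $eb_0$ supplies $\sum\bar b_j$.
- The sinks $b_j$ and $ea_k$ $(k\ge1)$ demand $\bar b_j$ and $\bar e_k$. The sink $ea_0$ demands $\sum\bar a_i$.
- There is an arc $(a_i,ea_k)$ if $e_k\in A_i$ or $k=0$, and an arc $(eb_k,b_j)$ if $e_k\in B_j$ or $k=0$. These cost nothing.
- The link $(eb_k,ea_k)$ costs $w_k$, where $w_0=0$.

For $k\ge1$, link $k$ carries the unused amount of $e_k$. Pairing the remaining inflow of $ea_k$ with the remaining outflow of $eb_k$ turns a flow into a solution of (1), and every solution arises in this way. A cheapest flow gives an optimal solution.

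To make the demands generic, add $\iota\,\partial z$ to them. Here $z$ is supported on a spanning tree with three groups of arcs:

- it equals $\nu^2$ on the arcs leaving $eb_0$;
- it equals $\nu$ on the arcs $(a_i,ea_0)$ and $(eb_k,b_{j(k)})$, $k\ge1$;
- it equals $1$ on the links with $k\ge1$.

In any cut, the arcs of the first group that crosses it all cross in one direction, and they outweigh the later groups. So the demands are generic for small $\iota>0$.

We never fix $\iota$, but store the demands as pairs and compare them lexicographically. An optimal spanning tree remains optimal at $\iota=0$. Its flow is then integral if the multiplicities are.

**Outline.** From now on $G$ is two-sided, $y^*=y(G)$, and $s_e=c^{y^*}_e\ge0$. The algorithm keeps a potential $y$ together with a bound $\varepsilon\ge\|y-y^*\|$, and drives $\varepsilon$ to zero. Most of the work is done on sparse substitutes for $G$. Its only subroutine is the following, proved in section 5.

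**Proposition.** *Let $H$ be a solvable, strongly connected network with generic real demands, $M\le\nu^{O(1)}$ arcs, and integer costs of absolute value $\nu^{O(1)}$. Then $y(H)$ can be computed in expected time $M\nu^{o(1)}$, with error probability $O(\nu^{-5})$.*

## 3. The construction of a sparse network

Put $R=25\nu^2$ and $Q=3R$. The first procedure improves an arbitrary potential $\rho$ for a solvable network $H$.

**REFINE$(H,\rho)$**

**T1:** Replace $c$ by $c^\rho$. List the distinct positive values $|c_e|$ in increasing order. If there are none, return $(\rho,0)$.

**T2:** A value $\mu$ is tested as follows. It fails if some $c_e<-\nu\mu$. Otherwise form $H_\mu$ by lowering all costs above $\nu^2\mu$ to $\nu^2\mu$, and joining one vertex to all others, in both directions, by arcs of that cost. Round the costs up to multiples of $\mu/(\nu Q)$, and compute the optimal potential $y$ by the Proposition. Put $\varepsilon=\mu/Q$. The value succeeds if $\|y\|+\varepsilon<\nu^2\mu$, and fails otherwise.

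**T3:** By bisection find a successful value that is first in the list or follows a failing one. For that value, return $(\rho,0)$ if $\|y\|\le\varepsilon$, and $(\rho+y,\varepsilon)$ otherwise.

**Anchors and stages.** Order $X$, $Y$ and the links independently and uniformly at random, once and for all. Merge the two vertex orders by taking vertices alternately for as long as possible.

Let $J$ be the least integer with $2^J>r$, and put $r_j=\lfloor r/2^j\rfloor$. The *anchors of level $j$* are the first $2r_j$ vertices. At level $J$ there are none. At level $0$ they include all of $X$ or all of $Y$.

The *stage graphs of level $j$* form an increasing sequence of subgraphs of $G$. First the vertices are added in order, each with its arcs to or from earlier anchors. Then the links between non-anchors are added in order. Paths and connectivity ignore directions unless we say otherwise.

**Definition.** A *network of level $j$* is a solvable network with the vertices and demands of $G$, of the following form. The anchors are partitioned into *classes* and carry a potential $\rho$. In each class, one member is joined to every other in both directions by *class arcs*, priced so that $c^\rho=0$. All other arcs are arcs of $G$ with at most one anchor end.

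The class arcs force every feasible potential to equal $\rho$ plus a constant on each class. The network $G$ itself has level $J$.

The next procedure takes $H$ of level $j+1$, with $\|y-y(H)\|\le\varepsilon$, and builds $H'$ of level $j$. In it, "anchor" refers to level $j$. The anchors and classes of $H$ are called *old*.

**SPARSIFY$(H,y,\varepsilon)$**

**S1:** Let $E'$ consist of the arcs of $G$ in $H$ with $c^y_e\le4\varepsilon$. Start with the old classes and their potential $\rho$.

**S2:** Take the vertices $w$ other than old anchors in order, and set $\rho_w=0$. For each class joined to $w$ by $E'$, choose such an arc with least $c^\rho$, and shift $\rho$ on that class to make the arc tight. Unite these classes.

- If $w$ is an anchor, put it in the united class, or in a new class if no arc was chosen.
- If $w$ is not an anchor and some arc was chosen, then $w$ becomes *attached* to the united class. One chosen arc is named its *tie*. From now on $\rho_w$ is shifted together with the class.

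**S3:** Take the links in $E'$ between non-anchors in order. If the ends are attached to different classes, shift one class to make the link tight, and unite the two.

**S4:** An arc of $E'$ between non-anchors is *covered* if both ends are attached to the same class, and *uncovered* otherwise. Put $D_j=18J2^j\nu$. If more than $D_j$ arcs are uncovered, fail. Otherwise $H'$ consists of the new class arcs, the ties, the uncovered arcs, and the $D_j$ covered arcs with least $c^\rho$ (all of them, if there are fewer).

Finally, a *round* on a network $H$ of level $j\ge1$ turns a potential $y$ into a new pair $(y,\varepsilon)$.

**ROUND$(H,y)$**

**R1:** Set $(y,\varepsilon):=$ REFINE$(H,y)$.

**R2:** Set $H':=$ SPARSIFY$(H,y,\varepsilon)$. If this fails, the round ends.

**R3:** If $j=1$, compute $y':=y(H')$ directly. Otherwise obtain $y'$ by two successive rounds on $H'$, starting from $y$.

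**R4:** Set $(y'',\varepsilon''):=$ REFINE$(H,y')$. If $\varepsilon''<\varepsilon$, replace $(y,\varepsilon)$ by this pair.

The algorithm starts with $y=0$ and performs rounds on $G$ until $\varepsilon=0$.

## 4. Proof of correctness and efficiency

We first justify REFINE. We then show that the random order singles out a small collection of values $s_e$, and that a sparse network stays accurate while $\varepsilon$ passes few of them. The time bound follows by counting. Until the proof of the Theorem, we assume that all calls of the Proposition answer correctly.

**Lemma 1.** *Let $H$ and $H'$ be solvable, with the same generic demands, and let $y=y(H)$ and $y'=y(H')$. If $c^{y'}\ge-\eta$ on $H$ and $c^{y}\ge-\eta$ on $H'$, where $\eta\ge0$, then $\|y-y'\|\le\nu\eta$.*

**Proof.** Otherwise the sorted values of $y-y'$ have a gap larger than $\eta$. Let $Z$ be the set of vertices above it.

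Every arc of $H$ leaving $Z$ has $c^y>0$. So $y$ can be lowered slightly on $Z$, and its optimality gives $b(Z)\ge0$. Every arc of $H'$ entering $Z$ has $c^{y'}>0$. So $y'$ can be raised slightly on $Z$, which gives $b(Z)\le0$. This contradicts genericity. ∎

**Lemma 2.** *REFINE makes $O(\log\nu)$ calls of the Proposition. It returns $(y,\varepsilon)$ with*
$$\|y-y(H)\|\le\varepsilon\le\|\rho-y(H)\|/Q .$$

**Proof.** Assume $\rho=0$ and put $\delta=\|y(H)\|$. Let $\mu^*$ be the largest $|c_e|$ on a spanning tree of arcs tight for $y(H)$. Then $\mu^*\le\delta\le\nu\mu^*$, and all costs are at least $-\delta$.

The network $H_\mu$ is solvable, because a simple directed cycle through a new or lowered arc has positive cost. Its rounded costs are integers of size at most $\nu^3Q$, in units of $\mu/(\nu Q)$. By Lemma 1, $\|y-y(H_\mu)\|\le\varepsilon$.

If the test succeeds, no new or lowered arc is tight for $y(H_\mu)$, and so $y(H_\mu)=y(H)$. If $\mu\ge\mu^*$, then $y(H)$ satisfies the stronger constraints of $H_\mu$. It is therefore optimal there, and the test succeeds.

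If $\mu^*>0$, it follows that T3 selects some $\mu\le\mu^*$. Then $\varepsilon\le\delta/Q$ and $\|y\|\ge\delta-\varepsilon>\varepsilon$. If $\mu^*=0$, then $\delta=0$ and $\|y\|\le\varepsilon$. In both cases the output is as stated. ∎

The following notions depend only on $G$ and the random order. They are used in the analysis only. Fix a level $j<J$.

- The *bottleneck* of two distinct anchors connected in a stage graph is the least $t$ such that arcs with $s_e\le t$ connect them in that graph. Each distinct value that occurs as a bottleneck at level $j$ is an *event* of mass $2^j$.
- For a non-anchor $w$ adjacent to an anchor, let $s_j(w)$ be the least $s_e$ on an arc between $w$ and an anchor. This value is an *event* of mass $\deg(w)/\nu$.
- An arc $e$ between non-anchors $u\in X$ and $v\in Y$ is *exposed* if there is no other $u$–$v$ path whose inner vertices are anchors and whose arcs have $s\le s_e$.

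The mass of an interval is the total mass of the events in it, over all levels.

**Lemma 3.** *With probability at least $3/4$, the total mass is $O(r\log^2\nu)$ and each level $j$ has at most $16J2^j\nu$ exposed arcs.*

**Proof.** Fix $j$, and fix in advance a rule for breaking ties between paths. For a stage graph, form a multigraph on the anchors present. Its edges are the paths between anchors with no inner anchor, each weighted by its largest $s_e$. The bottlenecks are the weights in the minimum spanning forest of this multigraph. A forest edge that is new at some stage contains the vertex or link just added.

When the $i$-th anchor of one side is added, the forest has fewer than $2i$ edges. Given the vertices present, the new one is uniform among $i$ candidates. The expected number of new forest edges is therefore at most $4$.

When the $i$-th non-anchor of one side is added, or the $i$-th link between non-anchors, condition on the anchors and on the objects present. Again the new object is uniform among $i$ candidates. Each of the fewer than $2r_j$ forest edges contains at most one candidate. The expected number of new edges is at most $2r_j/i$.

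The bottlenecks of level $j$ thus have expected mass $O(2^jr_j\log\nu)=O(r\log\nu)$. The events $s_j(w)$ have mass at most $2r$.

If $r_j=r$, no arc is exposed. Otherwise consider the subgraph induced by the first $r_j+1$ vertices of each side. If its last two vertices are joined by an exposed arc, that arc lies in its minimum spanning forest. By symmetry this has probability at most $(2r_j+1)/(r_j+1)^2\le 2^{j+1}/r$. Given the anchors, those two vertices are uniform among at most $r\nu$ pairs. So the expected number of exposed arcs is at most $2^{j+1}\nu$. Markov's inequality completes the proof. ∎

We call the order *regular* if the conclusions of Lemma 3 hold.

**Lemma 4.** *If SPARSIFY does not fail, $H'$ is a network of level $j$ with $O(D_j)$ arcs. If $j=0$, then $y(H')$ can be found in time $O(\nu)$.*

**Proof.** An optimal flow of $H$ uses only class arcs and arcs with $c^y\le\varepsilon$. Each old class arc, and each arc of $E'$ missing from $H'$, can be replaced in $H'$ by a directed path of ties and class arcs, all with $c^\rho=0$. So $H'$ has a flow.

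Non-anchors are still sources or sinks. Hence directed cycles consist of class arcs and cost nothing.

At level $0$ the only arcs between non-anchors are links. A passage from one class to another would consist of a tie, a link and a tie, and S3 rules this out. As $H'$ is connected, there is one class. Once its potential is fixed, the problem splits into parts with at most two non-anchors and three arcs. In each part we try all bases. ∎

**Definition.** A network $H$ of some level is *$(\eta,\lambda)$-faithful* if

- **(a)** $\|y(H)-y^*\|\le\eta$;
- **(b)** for every arc $e$ of $G$ outside $H$ with $s_e\le\lambda$, there is a class such that each end of $e$ lies in it, or is joined to it by an arc $f$ of $G$ in $H$ with $s_f\le s_e+\eta$.

This property is preserved when $\eta$ grows or $\lambda$ shrinks.

**Lemma 5.** *Let the order be regular. Let $H$ have level $j+1$ and be $(\eta,\varepsilon)$-faithful, where $\eta\le\varepsilon$ and $\|y-y(H)\|\le\varepsilon$. If $\operatorname{mass}(\eta,6\varepsilon]<2^j$, then SPARSIFY does not fail and $H'$ is $(R\eta,\varepsilon)$-faithful.*

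**Proof.** We have $\|y-y^*\|\le2\varepsilon$. So $E'$ contains every arc of $G$ in $H$ with $s\le2\varepsilon$, and all its arcs have $s\le6\varepsilon$. By the mass condition, a bottleneck of level $j$ that is at most $6\varepsilon$ is at most $\eta$.

Call a non-anchor $w$ *calm* if $s_j(w)\le\eta$, and *active* if $\eta<s_j(w)\le6\varepsilon$. Every attached vertex is calm or active. Fewer than $2^j\nu$ arcs have an active end.

Consider the stages from the last old anchor onwards. Let $\Gamma_t$ consist of the old class arcs and the arcs of $E'$ in the $t$-th stage graph. After stage $t$, two anchors share a class exactly if they are connected in $\Gamma_t$.

By (b), a path with $s\le\eta$ in the stage graph *lifts* to a walk in $\Gamma_t$. Each missing arc is replaced by a detour through an old class, and the arcs of $G$ on the walk have $s\le2\eta$. In particular, a calm vertex is joined to an anchor by an arc of $E'$ with $s\le2\eta$.

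*Step 1: the classes are accurate.* Put $d=\rho-y^*$. The *range* of a class is the smallest interval containing the values of $d$ on its anchors. By (a), old ranges have length at most $\eta$.

Suppose S2 has aligned a source $w$ with a class $K$. Since $c^\rho_{wa}=s_{wa}+d_w-d_a$, we have $d_w=\max(d_a-s_{wa})$, taken over the arcs of $E'$ from $w$ to $K$. For a sink, likewise, $d_w=\min(d_a+s_{aw})$. Hence

$$d_w\text{ is within }s_f\text{ of the range of }K,\text{ for every }f\in E'\text{ between }w\text{ and }K. \tag{2}$$

For an attached vertex and its class, this remains true at all later stages.

Suppose stage $t$ adds a vertex $w$ which is an anchor, or which $E'$ joins to at least two classes. Let $E'$ join $w$ to $a\in K$. Let $a'=w$ in the first case. In the second case let $a'$ be an $E'$-neighbour of $w$ in another class.

The bottleneck of $a$ and $a'$ is at most $6\varepsilon$, hence at most $\eta$. Lift a path attaining it. The walk must reach $w$, since $a$ and $a'$ are not connected in $\Gamma_{t-1}$. It first does so from an anchor in $K$, by an arc with $s\le2\eta$. By (2), each range united at this stage is within $2\eta$ of $d_w$.

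Suppose instead that stage $t$ unites two classes through a link $e=(u,v)$. The anchor ends of the two ties have bottleneck at most $6\varepsilon$, hence at most $\eta$. A path attaining it contains $e$, for otherwise its lift would lie in $\Gamma_{t-1}$. So $s_e\le\eta$. Since links are disjoint, the other neighbours of $u$ and $v$ on this path are anchors, and so $u$ and $v$ are calm. After the shift, $|d_u-d_v|=s_e$. By (2) the two ranges are within $5\eta$ of each other.

Fewer than $\nu$ stages enlarge or unite classes, and each adds at most $5\eta$ to the total length of the ranges. Every final range therefore has length at most $\sigma=6\nu\eta$.

Let $t(w)$ be the value of $s$ on the tie of an attached vertex $w$, and put $t(w)=0$ for anchors. Ties are tight, and all arcs of $E'$ with an anchor end have $c^\rho\ge0$. So an attached vertex $w$ satisfies

$$t(w)\le s_f+\sigma\quad\text{for every }f\in E'\text{ between }w\text{ and an anchor}. \tag{3}$$

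If both ends of an arc $e=(u,v)$ of $G$ lie in, or are attached to, one class, then

$$|c^\rho_e-(s_e-t(u)-t(v))|\le\sigma. \tag{4}$$

*Step 2: few arcs are uncovered.* Let $e\in E'$ join non-anchors $u$ and $v$. Suppose that $e$ is not a link, is not exposed, and has no active end.

There is a $u$–$v$ path through anchors with $s\le s_e\le6\varepsilon$. So $u$ and $v$ are calm, and hence attached. With the two ties, this path connects the anchor ends of the ties in the last stage graph. Their bottleneck is thus at most $\eta$, and by lifting they share a class. So $e$ is covered.

The number of uncovered arcs is therefore at most $\nu+16J2^j\nu+2^j\nu\le D_j$.

*Step 3: condition (a).* By (3) and (4), a covered arc with calm ends has $c^\rho\ge-2(2\eta+\sigma)-\sigma\ge-4\sigma$. Fewer than $D_j$ covered arcs have an active end. The choice in S4 therefore gives

$$c^\rho_e\ge-4\sigma\quad\text{for every }e\in E'\text{ outside }H'. \tag{5}$$

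Let $H_1$ consist of the old class arcs and $E'$. It contains an optimal flow of $H$, so $y(H_1)=y(H)$.

By (5) and the replacement paths of Lemma 4, $y(H')$ violates no constraint of $H_1$ by more than $4\sigma$. Conversely, $y(H)$ can violate only class arcs of $H'$, and by at most $\sigma+\eta$. Lemma 1 gives
$$\|y(H')-y^*\|\le4\nu\sigma+\eta\le R\eta .$$

*Step 4: condition (b).* Let $e=(u,v)$ lie outside $H'$, with $s_e\le\varepsilon$.

If $e$ is in $H$, it is in $E'$. Its ends then lie in, or are attached to, one class. By (4) and (5), $t(u)+t(v)\le s_e+5\sigma$.

If $e$ is not in $H$, the arcs provided by (b) for $H$ belong to $E'$. So again both ends lie in, or are attached to, one class. By (3), each has $t\le s_e+\eta+\sigma$.

As $5\sigma\le R\eta$, the ties satisfy (b) for $H'$. ∎

**Lemma 6.** *Let the order be regular, and let $H$ have level $j\ge1$ and be $(\eta,\lambda)$-faithful.*

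*(i) If $6\varepsilon\le\lambda$ and $\operatorname{mass}(\eta,6\varepsilon]<2^{j-1}$ after R1, then the round ends with $\varepsilon\le\eta$.*

*(ii) If $\|y-y^*\|\le2\lambda$ and $\operatorname{mass}(\eta,\lambda]<2^j$, then two rounds starting from $y$ end with $\varepsilon\le\eta$, and hence with $\|y-y^*\|\le2\eta$.*

**Proof.** We use induction on $j$. By Lemma 2, $\varepsilon$ never increases during successive rounds on $H$, and every R1 after the first divides it by at least $Q$.

(i) We may assume $\eta<\varepsilon$. By Lemma 5, $H'$ is $(R\eta,\varepsilon)$-faithful. Also $\|y-y^*\|\le2\varepsilon$ and $\operatorname{mass}(R\eta,\varepsilon]<2^{j-1}$. Hence R3 produces $y'$ with $\|y'-y^*\|\le2R\eta$. This follows from (a) if $j=1$, and from (ii) at level $j-1$ otherwise. Then R4 gives $\varepsilon''\le(2R+1)\eta/Q\le\eta$.

(ii) The first R1 gives $\varepsilon\le(2\lambda+\eta)/Q$. We may assume $\eta<\varepsilon$, and then $6\varepsilon\le\lambda$. Let $\eta_1\ge\eta$ be least with $\operatorname{mass}(\eta_1,\lambda]<2^{j-1}$. By (i), applied with $\eta_1$, the first round ends with $\varepsilon\le\eta_1$.

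If $\eta_1=\eta$ we are done. Otherwise $\operatorname{mass}[\eta_1,\lambda]\ge2^{j-1}$, and so $\operatorname{mass}(\eta,\eta_1)<2^{j-1}$. The second R1 gives $6\varepsilon<\eta_1\le\lambda$. Now (i) applies with $\eta$. ∎

**Theorem.** *An optimal potential of a two-sided network, and an optimal flow supported on a spanning tree, can be found without error in expected time $r\nu^{1+o(1)}$. In particular, problem (1), with real weights and nonnegative real multiplicities, is solved in expected time $((m+n)p)^{1+o(1)}$. The solution is integral if the multiplicities are.*

**Proof.** Suppose the order is regular. The network $G$ is $(\eta,\lambda)$-faithful for all $\eta,\lambda\ge0$. In a round on $G$, take $\varepsilon$ after R1, and let $\eta\ge0$ be least with $\operatorname{mass}(\eta,6\varepsilon]<2^{J-1}$. By Lemma 6(i), the round ends with a bound of at most $\eta$.

If $\eta=0$, the algorithm stops with $y=y^*$. Otherwise $[\eta,6\varepsilon]$ has mass at least $2^{J-1}>r/2$, and the intervals of all later rounds lie strictly below it. So there are $O(\log^2\nu)$ rounds on $G$.

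At level $j$ there are consequently $O(2^{J-j}\log^2\nu)$ rounds. Apart from its recursive calls, each costs $\tilde O(D_j)$ operations and $O(\log\nu)$ calls of the Proposition on $O(D_j)$ arcs. The total is $r\nu^{1+o(1)}$. The probability that some call errs is $O(\nu^{-3})$.

To obtain a flow, keep the $M$ arcs that are tight for $y^*$. Give them independent uniform costs from $\{1,\dots,4M\}$, and run the algorithm again.

With probability at least $3/4$ this second problem has a unique optimal flow (compare [8]). Indeed, when the other costs are fixed, there is at most one cost of $e$ at which some optimal flow uses $e$ and another does not. Two different basic optimal flows would produce such an arc.

A unique optimal flow is supported on a spanning tree. No further arc is tight, since flow could be sent around its cycle at no cost. So the second potential reveals the tree, and the tree determines the flow.

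Finally we check that this flow is nonnegative, and that the first potential is feasible and tight on the tree. This certifies optimality. If the check fails, or the attempt exceeds a suitable constant multiple of the time bound, we start afresh. The success probability of an attempt is bounded below by a positive constant.

For problem (1) we have $r\nu=O((m+n)p)$. ∎

**Corollary.** *For real data, and provided an optimum exists, the following expected times suffice:*

- *$(rN)^{1+o(1)}$ for the $r\times N$ transportation problem;*
- *$v^{2+o(1)}$ for uncapacitated minimum cost flow on $v$ vertices, without parallel arcs;*
- *$(va)^{1+o(1)}$ for capacitated minimum cost flow with $v$ vertices and $a$ arcs.*

**Proof.** A transportation problem gives a two-sided network without links. For genericity take $z=\nu$ on the arcs leaving the first source, and $z=1$ on the other arcs entering the first sink. The standard transformations [1] turn the other two problems into transportation problems of sizes $v\times v$ and $v\times a$, with a prohibitive cost on forbidden pairs. ∎

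## 5. Networks with small integer costs

We now prove the Proposition. The cycle steps below follow the method of [4]. Freezing an arc once its variable is large follows the treatment of strong components in [3]. The counting of phases follows Orlin [14].

### 5.1 Tools

We use three deterministic results. Lengths $\ell_e$ lie between $\nu^{-O(1)}$ and $\nu^{O(1)}$, and the other data are polynomially bounded. For a signed arc vector $z$ put $|z|=\sum\ell_e|z_e|$. Distances ignore directions. Both data structures are initialized in time $M\nu^{o(1)}$.

**(A) Cycle solver** ([3, section 3]; see also [5, section 4.2.1]). There is an $\alpha=\nu^{o(1)}$ with the following property. For parameters $q,\Gamma,\delta\in[\nu^{-o(1)},1]$, a signed arc vector can be maintained on a graph with lengths $\ell$ and gradient $\hat c$. Each of these operations takes amortized time $\nu^{o(1)}$:

- change the length and gradient of an arc, or read its value;
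- either certify that $\hat c\cdot z\ge-q|z|$ whenever $\partial z=0$, or add a vector $z$ with $\partial z=0$, $\hat c\cdot z=-\Gamma$ and $|z|\le\alpha\Gamma/q$.

An arc is reported whenever its value has moved by more than $\delta/\ell_e$ since it was last reported or changed.

**(B) Vertex sparsifier** ([12, Theorem 1.1, in the detailed form of section 4.3]). Let $\gamma=\exp(O(\log^{20/21}\nu\,\log\log\nu))$. Under insertions and deletions of edges and of terminals, one can maintain a graph $Z$ on a subset of the vertices, with these properties.

- Each edge of $Z$ is at least as long as the true distance between its ends.
- Distances between terminals in $Z$ are at most $\gamma$ times the true ones.
- With $\tau$ terminals, $Z$ has at most $\gamma(\tau+1)$ edges.
- Each update takes worst-case time $\gamma$, and so changes at most $\gamma$ edges.

We round the lengths in $Z$ up to powers of two, and absorb the factor in $\gamma$.

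**(C) Static solver** [2]. A minimum cost flow problem with $M$ arcs and integer data of size $\nu^{O(1)}$ can be solved in time $M\nu^{o(1)}$.

### 5.2 Frozen arcs and phases

Let $C\ge1$ bound the costs. In this section $y^*=y(H)$ and $s=c^{y^*}$. Put

$$S=3\nu C,\qquad W=M\nu^6,\qquad L=40\nu^2SW,\qquad \ell_0=1/(ML).$$

The $s_e$ are integers between $0$ and $S$.

Each arc is *loose* or *frozen*, and initially all are loose. A loose arc has a value $x_e>0$ and a recorded value $\bar x_e\in[1/S,W]$, both initially $1/S$. The vector $x$ is not required to be a flow.

- A loose arc has length $\ell_e=1/\bar x_e$ and gradient $\hat c_e=c_e-\ell_e$.
- A frozen arc has length $\ell_0$ and gradient $\hat c_e=c_e$.

A run is *sound* as long as every frozen arc has $s_e=0$. It ends when the frozen arcs connect all vertices. If it is sound, they then determine $y^*$.

The run is divided into *phases*. At the start of a phase let $\Delta=\sum_K|b(K)|$, taken over the components $K$ of the frozen arcs. By genericity $\Delta>0$. The phase ends when merging components has brought this sum down to $\Delta/2$ or less.

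For the phase, let $\tilde b$ place the demand $Lb(K)/\Delta$ on one vertex of each initial component. Round these entries towards zero, and adjust the one of largest absolute value to restore sum zero. The resulting integer vector $g$ has $\sum_v|g_v-\tilde b_v|\le2\nu$.

Let $\tau$ be the size of the support of $g$. A component contributes to it only while $\Delta/L\le|b(K)|\le\Delta$, that is, in $O(\log\nu)$ phases. Fewer than $2\nu$ components ever exist. So the sum of $\tau$ over all phases is at most some fixed $\tau^*=O(\nu\log\nu)$. With the components in a heap, all phases are set up in time $\tilde O(\nu)$.

Write $\mathrm{OT}=\min\{|z|:\partial z=g\}$, for the current lengths.

**Lemma 7.** *During a phase, $1\le\mathrm{OT}\le\nu^{O(1)}$. Suppose the run is sound and (A) gives its certificate, with $q\le1/2$. Then there is a potential $y$ with*

$$|\hat c^{\,y}_e|\le q\ell_e\ \text{ for all }e,\qquad \|y-y^*\|\le S,\qquad (y-y^*)\cdot g\le-\mathrm{OT}/4 .$$

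**Proof.** The current components satisfy $\sum|\tilde b(K)|>L/2$. So any $z$ with $\partial z=g$ has total absolute value at least $L/4-\nu\ge W$ on loose arcs. This gives the lower bound, and the upper bound is clear.

Linear programming duality turns the certificate into a $y$ with $|\hat c^{\,y}_e|\le q\ell_e$. Thus $c^y_e\ge\ell_e/2$ on loose arcs, and $|c^y_e|\le\ell_0$ on frozen ones. Strong connectivity gives $\|y\|\le\nu(C+1)$ and $\|y^*\|\le\nu C$.

Scale an optimal flow by $L/\Delta$, contract the initial components of the phase, and remove directed cycles. Complete the result along spanning trees of those components. This gives a vector $\xi$ with $\partial\xi=\tilde b$ and entries of size at most $L$. It is supported on arcs with $s=0$, and it is nonnegative on loose arcs.

Its total on loose arcs is at least $L/4$. Hence
$$F=\sum_{\text{loose}}\ell_e\xi_e\ge L/(4W)=10\nu^2S .$$
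Frozen arcs contribute at most $1$ to $|\xi|$. Allowing for the rounding of $\tilde b$, we get $\mathrm{OT}\le F+1+\nu^2S\le1.2F$. We also get
$$(y-y^*)\cdot g\le(s-c^y)\cdot\xi+\nu S\le-F/2+1+\nu S\le-0.3F. \qquad∎$$

### 5.3 Maintaining a transport plan

A *plan* is a list of items $(u,v,a,d)$, with $u\ne v$ and $a$ a positive integer. Its *demand* is $\sum a(\mathbf 1_v-\mathbf 1_u)$ and its *cost* is $\sum ad$. It is *valid* if $d\ge\operatorname{dist}(u,v)$ for every item. Time proceeds in *ticks*, each of which changes at most one length.

**Lemma 8.** *There is a $\beta=\nu^{o(1)}$ with the following property. After one initialization in time $M\nu^{o(1)}$, a valid plan with demand $g$ can be kept through the first $t$ ticks of any phase in time $(t+\tau)\nu^{o(1)}$. At least $t/\beta-\beta\tau$ of these ticks start with a plan of cost at most $\beta\cdot\mathrm{OT}$.*

**Proof.** Let $h=\lceil\log^{1/42}\nu\rceil$. Choose an integer $\Lambda=O(\log\nu)$ with $\mathrm{OT}<2^{\Lambda-1}$ throughout. Let $\varphi$ be the least multiple of $\Lambda$ with $\varphi^h\ge\tau$. Then $\varphi$ and $\beta=(10\gamma\Lambda)^{h+1}$ are $\nu^{o(1)}$, and $\varphi^h\le\beta\tau$.

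The whole phase is the *window* of depth $0$. For $1\le i\le h$, it is cut into consecutive windows of depth $i$, of $\varphi^{h-i}$ ticks each. A window of depth $h$ is one tick, and contains a single window of depth $h+1$.

*Construction.* We keep sparsifiers $Z_1,\dots,Z_{h+1}$, and plans $P_0,\dots,P_{h+1}$ with demand $g$. Items are copied from sparsifier edges, and become *stale* when their edge is deleted. The plan $P_0$ has at most $\tau$ items, all with $d=0$ and all declared stale.

During a window of depth $i-1$, the plan $P_{i-1}$ is fixed. The terminals of $Z_i$ are the ends of its stale items. At the start of each window of depth $i$, we obtain $P_i$ from $P_{i-1}$ by replacing the stale items with a cheapest plan of the same demand, computed by (C).

The replacement may use the current edges of $Z_i$. Unless the window is the first within its parent, it may also use

- all edges that $Z_i$ had during the preceding window, and
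- all items of $P_{i-1}$ that became stale during that window, as edges.

Items copied from vanished edges are stale at once. Since every window of depth $h+1$ is the first within its parent, $P_{h+1}$ has no stale items. It is the valid plan that we keep. We store it in a search tree weighted by the products $ad$, and undo each replacement when its window ends.

*Time.* Inside a window of depth $i$, a tick causes at most $(5\gamma)^i$ edge changes in $Z_1,\dots,Z_i$. This follows by induction, since each deletion adds at most two terminals to each deeper sparsifier.

For $1\le i\le h$, every stale item of $P_i$ stems from a deletion in the current or the preceding window. So for $0\le i\le h$ the plan $P_i$ has at most $2(5\gamma)^i\varphi^{h-i}$ stale items. Computing $P_{i+1}$ therefore costs $\varphi^{h-i}\nu^{o(1)}$, which is $\nu^{o(1)}$ per tick of its window. Unfinished windows add $\varphi^h\nu^{o(1)}$.

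*Cost.* Let $C_i$ be the cost of $P_i$, so $C_0=0$. At any tick, the items of $P_{i-1}$ that are not stale are valid. The demand of the stale ones can thus be routed at cost at most $\mathrm{OT}+C_{i-1}$ in the graph, and at $\gamma$ times that cost in $Z_i$. Items that become stale later in the same window can be kept as they are, at total cost at most $C_{i-1}$. Hence

$$C_i\le\gamma\,\mathrm{OT}'+3\gamma C_{i-1}.$$

Here $\mathrm{OT}'$ is the least value of $\mathrm{OT}$ in the preceding window. For a first window it is the current value.

Call a window of depth $1,\dots,h$ *steady* if it is not the first within its parent, and its least value of $\mathrm{OT}$ is at least $\mathrm{OT}'/2$. By the choice of $\Lambda$, any $\Lambda$ consecutive windows with one parent include a steady one.

Each complete block of $\varphi^h$ ticks therefore has at least $(\varphi/\Lambda)^h$ ticks whose windows of depths $1,\dots,h$ are all steady. At such a tick, $C_{h+1}\le(5\gamma)^{h+1}\mathrm{OT}$. Among the first $t$ ticks there are at least $(t-\varphi^h)/\Lambda^h$ of them. ∎

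### 5.4 The steps

Put
$$q=1/(288\alpha\beta^2),\qquad \kappa=q/(8\alpha),\qquad \theta=\kappa^2 .$$
We use two copies of (A), both with $\delta=\kappa/8$. Whatever either copy adds on a loose arc is added to $x$.

- The first copy has the lengths and gradient of section 5.2, threshold $q$, and $\Gamma=8\kappa^2$.
- The second has the same lengths, gradient zero, threshold $1/2$, and $\Gamma=3\theta$. It has an extra vertex $o$, with an arc of length $S/q$ to every other vertex.

A reported loose arc is read. It becomes *due* if $|x_e-\bar x_e|\ge\kappa\bar x_e/2$. Each tick performs the first applicable step of the following three.

**P1 (refresh).** Take a due arc. If $x_e\ge W$, freeze it. Otherwise set both $x_e$ and $\bar x_e$ to $\max(x_e,1/S)$.

**P2 (cycle step).** Call the first copy. If it adds a vector, the tick is over.

**P3 (transport step).** Draw an item $(u,v,a,d)$ from the plan, with probability proportional to $ad$. In the second copy, temporarily give $(o,u)$ and $(o,v)$ length $d$, and give $(o,u)$ gradient $-3d$. Call that copy once.

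In P3 there is a cycle through $o$, $u$ and $v$ of gradient $-3d$ and length at most $3d$. So the solver must add a vector. That vector has length at most $6\alpha\theta$, and carries exactly $\theta/d$ on $(o,u)$. On the extra arcs other than $(o,u)$ and $(o,v)$ it carries at most $6\alpha\theta q/S$ in total.

**Proof of the Proposition.** Consider, for the analysis only,

$$f=\sum_{e\text{ loose}}\Bigl(s_ex_e+\ln\frac{2W}{x_e}\Bigr).$$

Between two readings of an arc, each copy moves it by at most $2\delta\bar x_e$ without a report. So $|x_e-\bar x_e|\le\kappa\bar x_e$ whenever no arc is due. Steps P2 and P3 add to the arcs of $H$ a vector $z$ with $|z|\le\kappa$. Thus $0<x_e\le2W$ always, and every term of $f$ is nonnegative.

A refresh does not increase $f$, since $s_e\le S$. In a sound run, the inequality $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$ shows that adding $z$ changes $f$ by at most

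$$\hat c\cdot z-y^*\cdot\partial z+4\kappa|z|. \tag{6}$$

A cycle step therefore lowers $f$ by at least $8\kappa^2-4\kappa^2=4\theta$.

In a transport step the first copy has just given its certificate. Take $y$ from Lemma 7, before the item is drawn. Then (6) is at most $(y-y^*)\cdot\partial z+2q|z|$.

Let $C_P$ be the cost of the plan. The vector $(\theta/d)(\mathbf 1_v-\mathbf 1_u)$ has mean $\theta g/C_P$. The other extra arcs alter $(y-y^*)\cdot\partial z$ by at most $6\alpha\theta q$. So the expected change of $f$ is at most

$$-\frac{\theta\,\mathrm{OT}}{4C_P}+18\alpha\theta q=-\frac{\theta\,\mathrm{OT}}{4C_P}+\frac{\theta}{16\beta^2}.$$

Among the first $t$ ticks, let $t_c$ be the number of cycle steps. Let $t_g$ be the number of transport steps with $C_P\le\beta\cdot\mathrm{OT}$. We have shown that

$$\Phi_t=f+\tau^*+4\theta t_c+\frac{\theta t_g}{4\beta}-\frac{\theta t}{16\beta^2},$$

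stopped when the run ends or ceases to be sound, is a supermartingale.

Each refresh uses up at least $\kappa/2$ of the total length of the added vectors. So there are at most $2t_c+12\alpha\theta t/\kappa\le2t_c+t/(2\beta)$ refreshes. Lemma 8 then gives $t_g+3t_c\ge t/(2\beta)-\beta\tau^*$, and hence

$$\Phi_t\ge f+\frac{\theta t}{16\beta^2}\ge0 .$$

Since $\Phi_0=O(M\log\nu)$, the expected stopping time is at most $16\beta^2\Phi_0/\theta=M\nu^{o(1)}$.

An arc with $s_e\ge1$ can be frozen only when $f\ge W$. By the maximal inequality for nonnegative supermartingales, this has probability at most $\Phi_0/W=O(\nu^{-5})$.

We restart any run that exceeds four times the bound on the expected stopping time. By (A) and Lemma 8, each run costs $M\nu^{o(1)}$. The expected number of runs is $O(1)$. ∎

## 6. Computational aspects

Quantities derived from the weights and multiplicities are only added, subtracted, compared, and multiplied by rationals of $O(\log\nu)$ bits. The roundings in T2 and in section 5.2 produce integers of size $\nu^{O(1)}$. Each of them is done by bisection in $O(\log\nu)$ comparisons, so no floor function is applied to the data. The tools (A), (B) and (C) never see the original numbers.

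The recursion of section 3 loses only a power of $\log\nu$. The remaining factor $\nu^{o(1)}$ comes from section 5, and is far too large for practical use. The algorithm has not been implemented. We leave open whether it can be derandomized, and whether $(m+n)p$ can be replaced by the total size $I$ of the sets when both weights and multiplicities are arbitrary.
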